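# A short proof of the theoretical guarantees for neural control variates in MCMC

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Belomestny, Goldman, Naumov and Samsonov on variance reduction for Markov chains by deep neural control variates. The estimator and the rate are theirs. The proof needs no oracle inequality, no spline approximation theorem and no formula for the Hessian of a network, and it removes their recurrence assumption. The bias term of their confidence bound must in general involve the strong convexity constant. We prove it in that form and show that the change is necessary.

**Keywords:** variance reduction, MCMC, control variates, Stein operator, deep neural networks.

## 1. Introduction

Markov chain Monte Carlo (MCMC) estimates an expectation $\pi(f)$ by the average $\pi_n(f)=n^{-1}\sum_{k<n}f(X_k)$ along a chain with kernel $\mathsf P$ and invariant law $\pi$. Its accuracy is governed by the asymptotic variance

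$$V_\infty(f)=\sum_{s\in\mathbb Z}\Gamma_f(|s|),\qquad \Gamma_f(s)=\operatorname{cov}_\pi\bigl(f(X_0),f(X_s)\bigr).$$

This variance can be lowered by subtracting from $f$ a control variate, that is, a function whose mean is zero or negligible. Belomestny, Goldman, Naumov and Samsonov [2] build control variates by applying the Stein operator to a neural network trained on $n$ steps of the chain. For data of smoothness $\beta+1$ in dimension $d$, they prove that the resulting asymptotic variance is at most $n^{-\beta/(2\beta+d)}$, up to a power of $\log n$ that does not depend on $d$.

The contribution of this paper is a simpler proof of that result, stated below as Theorem 1. We keep the split into stochastic and approximation errors and replace each technical component.

- The oracle inequality imported from [3] is replaced by Azuma's inequality and a union bound (Lemma 3).
- Instead of tracing constants through the proof of the Schauder estimates, we rescale the estimate on the unit ball (Lemma 4).
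- The approximation theorem adapted from [4] is replaced by Taylor's formula and one identity for a product of three numbers (Lemma 5).
- The Jacobian and Hessian calculations of [2, Appendix C] are replaced by an estimate for a single neuron (Lemma 6).
- The bias is written as a boundary integral, so the growth of networks at infinity plays no role.

The closest work is [2], which contains the only earlier proof known to us. The devices we use are known in other settings. Splitting a dependent sum into interleaved martingales follows Agarwal and Duchi [1]. The semigroup solution of the Poisson equation is classical [12]. It is combined with synchronous coupling in [10] and with interior elliptic estimates in [6]. Gluing Taylor polynomials by a partition of unity follows Yarotsky [14] and Gühring, Kutyniok and Petersen [7], and the link between splines and networks with power activations goes back at least to Mhaskar [11]. Counting networks by rounding their weights follows Schmidt-Hieber [13]; see [9] for derivatives of cubic networks.

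Sections 2–4 give the notation, the method and the assumptions. Section 5 states the theorem and compares it with the wording of [2], and Section 6 concludes. The proof occupies Section 7 and Appendices A and B. Appendix C, which the proof does not use, justifies two corrections to the statement in [2].

## 2. Notations and definitions

Let $A_R=(-R,R)^d$, and let $\|\cdot\|$ be the Euclidean norm. Constants denoted by $C$ or hidden in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the quantities $\beta,d,\mu,B_f,C_0,R_0,\mathcal D,\varsigma,\rho,\pi(W),W(x_0)$ introduced below. The same holds for the threshold in the phrase "for large $n$".

**Smoothness classes.** Put $\|u\|_{C^s(\Omega)}=\max_{|\gamma|\le s}\sup_\Omega|D^\gamma u|$. For $\alpha=s+\theta$ with $s\in\mathbb N_0$ and $0<\theta\le1$, put

$$[u]_\theta=\sup_{x\ne y\in\Omega}\frac{|u(x)-u(y)|}{\min(1,\|x-y\|)^\theta},\qquad \|u\|_{\mathcal H^\alpha(\Omega)}=\|u\|_{C^s(\Omega)}\vee\max_{|\gamma|=s}[D^\gamma u]_\theta .$$

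For vector fields we take the maximum over components.

**Fixed point.** For a function class $\mathcal F$, let $\mathcal N(\eta)$ be the least number of $L^2(\pi)$-balls of radius $\eta$, centred in $\mathcal F$, that cover $\mathcal F$. The centres of such a cover form a minimal $\eta$-net. The fixed point of $\mathcal F$ is

$$\varepsilon=\inf\{\eta>0:\ \log\mathcal N(\eta)\le n\eta^2\}.\tag{2.1}$$

## 3. ESVM algorithm and control variates

Empirical spectral variance minimisation (ESVM) [3] selects, from a class of candidates, a function $h$ that minimises

$$V_n(h)=\sum_{|s|<b_n}w(s/b_n)\,\widehat\Gamma_h(|s|),\qquad \widehat\Gamma_h(s)=\frac1n\sum_{k=0}^{n-s-1}\bigl(h(X_k)-\pi_n(h)\bigr)\bigl(h(X_{k+s})-\pi_n(h)\bigr).$$

The window $w:[-1,1]\to[0,1]$ is even and equals $1$ on $[-1/2,1/2]$.

Let $\pi$ have a density $\pi(x)\propto e^{-U(x)}$ on $\mathbb R^d$. The Stein operator and the candidates are

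$$\mathcal L\varphi=\Delta\varphi-\langle\nabla U,\nabla\varphi\rangle=\pi^{-1}\operatorname{div}(\pi\nabla\varphi),\qquad h_\varphi=f-\mathbf 1_{A_R}\,\mathcal L\varphi .$$

We write $\varphi^*$ for the solution of polynomial growth of the Poisson equation

$$\mathcal L\varphi^*=\tilde f:=f-\pi(f),\tag{3.1}$$

which is constructed in Lemma 4. Its restriction to $A_R$ is the solution used in [2, Appendix A]. We normalise it by $\pi(\varphi^*)=0$; any other fixed additive constant would serve equally well.

## 4. Assumptions

We use two of the three assumptions of [2].

**(AUF)** $U$ is $\mu$-strongly convex and $\|f\|_\infty=B_f<\infty$. For some $\beta>0$ and $C_0,R_0,\mathcal D\ge0$, the $\mathcal H^{\beta+1}(\overline{A_R})$-norms of $f$ and $\nabla U$ are at most $C_0R^{\mathcal D}$ whenever $R\ge R_0$.

**(GE)** The law $\pi$ is invariant for $\mathsf P$. There are a measurable $W\ge1$ with $\pi(W)<\infty$ and constants $\varsigma>0$, $\rho\in(0,1)$ such that

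$$|\mathsf P^kG(x)-\pi(G)|\le\varsigma W(x)\rho^k$$

for all $x\in\mathbb R^d$, $k\ge1$ and measurable $G$ with $|G|\le W$.

Let $x_*$ be the minimiser of $U$. Strong convexity gives $\|x_*\|\le\|\nabla U(0)\|/\mu\lesssim1$. Since $\|\nabla U\|\lesssim1$ on the unit ball around $x_*$ and $\pi$ has mass one, $\pi(x_*)\lesssim1$. Hence

$$\pi(x)\lesssim e^{-\mu\|x-x_*\|^2/2}.\tag{4.1}$$

## 5. Variance reduction rates for ESVM

Let $\sigma(t)=(t\vee0)^3$. A network of depth $L$ is a function

$$g=\mathsf W_L\circ\sigma_{v_L}\circ\mathsf W_{L-1}\circ\dots\circ\sigma_{v_1}\circ\mathsf W_0:\ \mathbb R^d\to\mathbb R,$$

where $\sigma_v(z)=(\sigma(z_j-v_j))_j$ and all entries of the matrices $\mathsf W_\ell$ and shifts $v_\ell$ lie in $[-1,1]$. Its size is the number of nonzero entries. Let $\mathsf{NN}(L,p,q)$ consist of the networks with $L$ hidden layers of width $p$ and size at most $q$.

The parameters are those of [2]. For $n\ge3$, put

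$$R=\log n,\qquad K=n^{1/(2\beta+d)},\qquad b_n=\Bigl\lceil\frac{2\log n}{\log(1/\rho)}\Bigr\rceil,\qquad m=\lceil\beta\rceil+2 .$$

Let $H_R=\|\varphi^*\|_{\mathcal H^\alpha(A_R)}$, where $\alpha=\beta+3$ for noninteger $\beta$ and $\alpha=\beta+5/2$ for integer $\beta$ (see Remark 3). Set

$$L=8\bigl(2m+3+\lceil\log_2d\rceil\bigr),\qquad p\asymp q\asymp K^dR^{\beta+3}(H_R\vee1),$$

$$M=2\bigl(1+C_{\beta,d}K^{-\beta}\bigr)(2R)^{\beta+3}H_R .$$

In [2], the constant $C_{\beta,d}\ge0$ and the constants in $p,q$ depend on $\beta,d$ and are not specified further. Any fixed values will do here. In the counts $p,q$ we have rounded $H_R$ up to at least one. With $y(x)=x/(2R)+(\tfrac12,\dots,\tfrac12)$, define

$$\Phi=\bigl\{\varphi=g\circ y:\ g\in\mathsf{NN}(L,p,q),\ \|\varphi\|_{\mathcal H^3(A_R)}\le M\bigr\},\qquad\mathcal F=\{h_\varphi:\varphi\in\Phi\}.$$

**Algorithm (ESVM-NN [2]).**

1. Compute the fixed point $\varepsilon$ of $\mathcal F$ and take any minimal $\varepsilon$-net $\mathcal F_\varepsilon$.
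2. From the training chain $X_0,\dots,X_{n-1}$, find $\widehat h\in\operatorname{argmin}_{h\in\mathcal F_\varepsilon}V_n(h)$.
3. Return the average $\pi_N(\widehat h)$ along an independent test chain of length $N$ with the same kernel.

**Theorem 1.** *Assume (AUF) and (GE), and put $a=(\mathcal D+1)(\beta+4)$. For every $x_0\in\mathbb R^d$ and $n\ge3$, with $\mathbf P_{x_0}$-probability at least $1-1/n$,*

$$V_\infty(\widehat h)\lesssim(\log n)^{3a}\,n^{-\beta/(2\beta+d)}.\tag{5.1}$$

*Moreover, for every training sample,*

$$|\pi(f)-\pi(\widehat h)|<r_n:=C(\log n)^{a+d}\,n^{\mu\|x_*\|-(\mu/2)\log n}.\tag{5.2}$$

*Conditionally on that sample, for every $\delta\in(0,1)$ and every initial law of the test chain,*

$$\liminf_{N\to\infty}\ \mathbf P\Bigl(|\pi(f)-\pi_N(\widehat h)|\le c_{1-\delta/2}\sqrt{V_\infty(\widehat h)/N}+r_n\Bigr)\ge1-\delta,\tag{5.3}$$

*where $c_{1-\delta/2}$ is the standard normal quantile of order $1-\delta/2$.*

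**Remark 1 (variance bound).** For $n\ge1/\delta$, (5.1) implies the bound

$$V_\infty(\widehat h)\lesssim(\log n)^{C_1(\beta,\mathcal D)}\max\bigl(n^{-\beta/(2\beta+d)},\ n^{-1/2}\log(1/\delta)\bigr)$$

of [2, Theorem 1], with probability at least $1-\delta$. Neither the bounded recurrence assumption nor the restriction on $x_0$ is needed.

In [2], $R_0$ and $\mathcal D$ enter through a threshold $n_0(\delta,R_0,d,\beta,\mathcal D)$ rather than through the multiplicative constant. This form follows too. For fixed $\beta,d$, let $C(t)\ge1$ be a constant valid whenever the other parameters, together with $1/\mu$ and $1/(1-\rho)$, are at most $t$. Our constant is then at most $C(t)\,C(R_0\vee\mathcal D)$ for some $t$ not involving $R_0,\mathcal D$. The second factor is at most $\log n$ for $n\ge n_0$.

**Remark 2 (confidence bound).** The confidence bound of [2] is derived from the central limit theorem and is asymptotic in $N$, as (5.3) makes explicit. Its remainder is printed as $(\log n)^{C_2}n^{C_3-\log n}$. This comes from the step $e^{-\mu\|x-x_*\|^2/2}\lesssim e^{-\|x\|^2}$ in [2, Lemma 7], which is valid only if $\mu>2$, or if $\mu=2$ and $x_*=0$.

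In those cases (5.2) gives the printed remainder with $C_3=0$. For $\mu=2$ and general $x_*$, it gives $C_3=2\|x_*\|$. For $\mu<2$ the printed remainder is false: Proposition 7 shows that (5.2) is sharp up to a factor $n$ and logarithms. It can be restored for every $\mu$ by taking $R=\kappa\log n$ with $\kappa\ge1$ and $\mu\kappa^2>2$, with the same proof.

**Remark 3 (integer $\beta$).** In [2], $\alpha=\beta+3$ for all $\beta$. For integer $\beta$ this norm can be infinite, so that the class is undefined (Appendix C). Our proof uses only

$$\|\varphi^*\|_{C^m(A_R)}\le H_R\lesssim R^{a-\beta-3}.$$

After enlarging $a$ if necessary, it therefore also covers the original definition whenever that norm grows polynomially in $R$.

## 6. Conclusion

The guarantees of [2] follow from a few direct estimates and textbook tools. The argument also shows that the approximation error enters quadratically. Indeed, inequality (7.5) below holds, with the same proof, for $K=n^\theta$ with any fixed $0<\theta<1/d$. The smaller networks given by $K=n^{1/(4\beta+d)}$ therefore achieve the faster rate $n^{-2\beta/(4\beta+d)}$, up to the same logarithmic factor. We make no claim that this rate is optimal.

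## 7. Proofs

### 7.1. Proof of Theorem 1

**Step 1: size of the class.** Lemma 4 gives $H_R\lesssim R^{a-\beta-3}$. Hence

$$M\lesssim R^a,\qquad p,q\lesssim R^aK^d,\qquad b_n\lesssim R.\tag{7.1}$$

By (AUF), for any $C^2$ functions $\varphi,\psi$,

$$\|h_\varphi-h_\psi\|_\infty\lesssim R^{\mathcal D}\|\varphi-\psi\|_{C^2(A_R)}.\tag{7.2}$$

Taking $\psi=0$ shows that all functions in $\mathcal F$ are bounded by some $B\lesssim R^{a+\mathcal D}$. By Lemma 2, (5.1) is then trivial for bounded $n$, so in Steps 2 and 3 we take $n$ large.

Put $\tau=\sqrt{K^d/n}\le1$. Lemma 6 bounds $\mathcal N(1/n)$, and $\mathcal N$ is nonincreasing, so

$$\log\mathcal N(1/n)\lesssim R^{a+1}K^d,\qquad\varepsilon^2\le\max\Bigl(\frac1{n^2},\frac{\log\mathcal N(1/n)}n\Bigr)\lesssim R^{a+1}\tau^2.\tag{7.3}$$

To collect powers of $R$ below, we use $2\mathcal D+2\le a/2$.

**Step 2: approximation error.** Lemma 5 provides $\psi\in\Phi$ with $\|\psi-\varphi^*\|_{C^2(A_R)}\lesssim R^aK^{-\beta}$. The function $h_{\varphi^*}$ equals $\pi(f)$ on $A_R$ and $f$ elsewhere, and $\pi(A_R^c)\lesssim1/n$ by (4.1). Thus (7.2) gives

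$$\|h_\psi-\pi(f)\|^2_{L^2(\pi)}\lesssim R^{2a+2\mathcal D}K^{-2\beta}+1/n.$$

By Lemma 2 and (7.3), every $h\in\mathcal F$ with $\|h-h_\psi\|_{L^2(\pi)}\le\max(\varepsilon,2/n)$ satisfies

$$V_\infty(h)\lesssim R\,\|h-\pi(f)\|^2_{L^2(\pi)}+B^2/n\lesssim R^{3a}\bigl(K^{-2\beta}+\tau^2\bigr).\tag{7.4}$$

**Step 3: stochastic error.** Suppose first that $\varepsilon<1/n$. Then some $\eta<1/n$ satisfies $\log\mathcal N(\eta)\le n\eta^2<\log2$. So $\mathcal F$ has diameter at most $2/n$, and (7.4) applies to $\widehat h$ itself.

Otherwise $|\mathcal F_\varepsilon|\le\mathcal N(1/n)$. By Lemma 3 and (7.3), with probability at least $1-1/n$,

$$\Delta_n:=\max_{h\in\mathcal F_\varepsilon}|V_n(h)-V_\infty(h)|\lesssim R^{2a+2\mathcal D}\,R^{3/2}\,R^{(a+1)/2}\,\tau\le R^{3a}\tau.$$

Choose $h\in\mathcal F_\varepsilon$ within $\varepsilon$ of $h_\psi$. Since $V_n(\widehat h)\le V_n(h)$, we have $V_\infty(\widehat h)\le V_\infty(h)+2\Delta_n$. In both cases, therefore,

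$$V_\infty(\widehat h)\lesssim R^{3a}\Bigl(K^{-2\beta}+\sqrt{K^d/n}\Bigr).\tag{7.5}$$

For $K=n^{1/(2\beta+d)}$ we have $\sqrt{K^d/n}=K^{-\beta}$, which proves (5.1).

**Step 4: bias.** For $\varphi\in\Phi$, the divergence theorem gives

$$\pi(f)-\pi(h_\varphi)=\int_{A_R}\operatorname{div}(\pi\nabla\varphi)\,dx=\int_{\partial A_R}\pi\,\partial_\nu\varphi\,dS.\tag{7.6}$$

The boundary has area $2d(2R)^{d-1}$. On it, $|\partial_\nu\varphi|\le M$ and $\|x-x_*\|^2\ge R^2-2R\|x_*\|$. Now (4.1), (7.1) and $R=\log n$ give (5.2).

By (GE), the test chain is Harris ergodic and geometrically ergodic. For such a chain, any bounded $h$ and any initial law, $\sqrt N(\pi_N(h)-\pi(h))$ converges in law to a centred normal variable with variance $V_\infty(h)$ [8, Theorem 9]. Together with (5.2), this proves (5.3) if $V_\infty(\widehat h)>0$. If $V_\infty(\widehat h)=0$, use the law of large numbers and the strict inequality in (5.2). ∎

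### 7.2. Auxiliary results

Write $b=b_n$, so that $\rho^{b/2}\le1/n$. Both $V_n$ and $V_\infty$ are quadratic and ignore additive constants. In the next two proofs we may therefore assume $\pi(h)=0$ and $|h|\le1$.

**Lemma 2.** *Assume (GE). If $|h|\le B$, then $V_\infty(h)\lesssim b\operatorname{Var}_\pi(h)+B^2/n$.*

*Proof.* By (GE), $|\Gamma_h(s)|=|\pi(h\,\mathsf P^sh)|\le\varsigma\pi(W)\rho^s$ for $s\ge1$. Since $w(s/b)=1$ for $|s|\le b/2$,

$$\Bigl|V_\infty(h)-\sum_{|s|<b}w(s/b)\,\Gamma_h(|s|)\Bigr|\le2\sum_{s>b/2}|\Gamma_h(s)|\lesssim\frac1n.\tag{7.7}$$

It remains to use $|\Gamma_h(s)|\le\operatorname{Var}_\pi(h)$. ∎

**Lemma 3.** *Assume (GE). Let $\mathcal F_0$ be a finite set of functions bounded by $B$. With $\mathbf P_{x_0}$-probability at least $1-1/n$,*

$$\max_{h\in\mathcal F_0}|V_n(h)-V_\infty(h)|\lesssim B^2b^{3/2}\sqrt{\log(n|\mathcal F_0|)/n}.$$

*Proof.* The left side is always $O(B^2b)$, so assume $n\ge b$. Let the chain run beyond time $n$, and consider the $(b+1)|\mathcal F_0|$ sequences

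$$Z_k=h(X_k)\qquad\text{and}\qquad Z_k=h(X_k)h(X_{k+s}),\qquad h\in\mathcal F_0,\quad0\le s<b.$$

Put $G=h$ or $G=h\,\mathsf P^sh$ accordingly, so that $\pi(G)$ is $0$ or $\Gamma_h(s)$. For $k\ge b$, the Markov property gives

$$D_k:=Z_k-\mathsf E[Z_k\mid X_0,\dots,X_{k-b}]=Z_k-\mathsf P^bG(X_{k-b}).$$

The variable $D_k$ depends only on $X_0,\dots,X_{k+b}$. Hence, along each residue class modulo $2b$, the $D_k$ with $b\le k<n$ are martingale differences. They are bounded by $2$, and each class contains at most $n/b$ of them. By the Azuma–Hoeffding inequality, their sum exceeds $\sqrt{8n\Lambda/b}$ in absolute value with probability at most $2e^{-\Lambda}$.

Take $\Lambda=\log(16nb^2|\mathcal F_0|)$. A union bound over sequences and classes shows that, with probability at least $1-1/(2n)$, every sequence satisfies

$$\Bigl|\sum_{b\le k<n}D_k\Bigr|\le2b\sqrt{8n\Lambda/b}.$$

Next, (GE) gives $|\mathsf P^bG(x)-\pi(G)|\le\varsigma W(x)/n^2$ for all our $G$, and also $\sup_k\mathsf E_{x_0}W(X_k)\lesssim1$. By Markov's inequality, $\sum_{k<n}W(X_k)\lesssim n^2$ with probability at least $1-1/(2n)$. On the intersection of the two events, every sequence satisfies

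$$\Bigl|\frac1n\sum_{k<n}Z_k-\pi(G)\Bigr|\lesssim\sqrt{\frac{b\Lambda}n}+\frac bn\lesssim\sqrt{\frac{b\Lambda}n}.$$

Finally, $\widehat\Gamma_h(s)$ differs from $n^{-1}\sum_{k<n}h(X_k)h(X_{k+s})$ by at most $3|\pi_n(h)|+b/n$. Therefore $|\widehat\Gamma_h(s)-\Gamma_h(s)|\lesssim\sqrt{b\Lambda/n}$. Sum over the $2b-1$ lags, and use (7.7) and $\Lambda\lesssim\log(n|\mathcal F_0|)$. ∎

## Appendix A. Regularity of the Poisson solution

We use two textbook facts about the equation $\Delta u+\langle\mathbf b,\nabla u\rangle=F$.

- **Dirichlet problem** [5, Theorem 6.13]. On a ball $O$, with $\mathbf b,F\in C^1(\overline O)$ and continuous boundary values, there is a solution in $C^2(O)\cap C(\overline O)$.
- **Interior Schauder estimate** [5, Theorem 6.17 and Problem 6.1]. Let $\alpha>2$ be a noninteger, and let $O_r$ be the ball of radius $r$ about $0$. If $\|\mathbf b\|_{\mathcal H^{\alpha-2}(O_1)}\le1$, then every $C^2$ solution on $O_1$ satisfies
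$$\|u\|_{\mathcal H^\alpha(O_{1/2})}\le C(d,\alpha)\bigl(\|u\|_{C^0(O_1)}+\|F\|_{\mathcal H^{\alpha-2}(O_1)}\bigr).$$

We also use the Langevin diffusion $dY_t=-\nabla U(Y_t)\,dt+\sqrt2\,d\mathsf B_t$, whose generator is $\mathcal L$. For strongly convex $U\in C^2$, it is defined for all times and leaves $\pi$ invariant [10, Lemma 3.1].

**Lemma 4.** *Assume (AUF). Equation (3.1) has a $C^2$ solution with $\pi(\varphi^*)=0$ and $|\varphi^*(x)|\lesssim(1+\|x\|)^{\mathcal D+1}$. For $R\ge1$, it satisfies $H_R\lesssim R^{\mathcal D(\beta+4)+1}=R^{a-\beta-3}$.*

*Proof. Growth.* Let $Q_t$ be the semigroup of the diffusion. Drive two copies, started at $x$ and at $\xi\sim\pi$, by the same Brownian motion. Strong convexity gives $\frac d{dt}\|Y^x_t-Y^\xi_t\|^2\le-2\mu\|Y_t^x-Y_t^\xi\|^2$, so $\|Y^x_t-Y^\xi_t\|\le e^{-\mu t}\|x-\xi\|$. We have $\|\nabla f(z)\|\lesssim(1+\|z\|)^{\mathcal D}$ and $Y_t^\xi\sim\pi$, and (4.1) bounds the moments of $\pi$. Hence

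$$|Q_t\tilde f(x)|\lesssim e^{-\mu t}\,\mathsf E\Bigl[\bigl(1+\|Y_t^\xi\|+\|x-\xi\|\bigr)^{\mathcal D}\|x-\xi\|\Bigr]\lesssim e^{-\mu t}(1+\|x\|)^{\mathcal D+1}.$$

Thus $\varphi^*=-\int_0^\infty Q_t\tilde f\,dt$ converges locally uniformly. It is continuous, has mean zero and has the stated growth.

*The equation.* By Fubini's theorem, $Q_t\varphi^*-\varphi^*=\int_0^tQ_s\tilde f\,ds$. So $\varphi^*(Y_t)-\int_0^t\tilde f(Y_s)\,ds$ is a martingale. On any ball $O$, let $u$ solve $\mathcal Lu=\tilde f$ with $u=\varphi^*$ on $\partial O$. By Itô's formula, $(u-\varphi^*)(Y_t)$, stopped on leaving $O$, is a bounded martingale. It vanishes at the exit time, which is almost surely finite. Hence $\varphi^*=u$ on $O$, and $\varphi^*$ is a $C^2$ solution.

*Derivatives.* Let $1/r=1\vee\|\nabla U\|_{\mathcal H^{\beta+1}(A_{R+1})}\lesssim R^{\mathcal D}$. For $x\in A_R$, the function $u(z)=\varphi^*(x+rz)$ solves

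$$\Delta u-\langle r\nabla U(x+rz),\nabla u\rangle=r^2\tilde f(x+rz),\qquad z\in O_1.$$

The drift has $\mathcal H^{\alpha-2}$-norm at most $1$, so the Schauder estimate gives $\|u\|_{\mathcal H^\alpha(O_{1/2})}\lesssim R^{\mathcal D+1}$. Scaling back, derivatives of $\varphi^*$ of order at most $m$ are $O(r^{-m}R^{\mathcal D+1})$ on $A_R$. The Hölder quotients of the derivatives of order $m$ are $O(r^{-\alpha}R^{\mathcal D+1})$ for points less than $r/2$ apart. For other pairs the same bound follows from the bound on the derivatives. Thus $H_R\lesssim r^{-\alpha}R^{\mathcal D+1}\lesssim R^{\mathcal D(\beta+4)+1}$. ∎

Any other solution of polynomial growth differs from $\varphi^*$ by a constant. Indeed, their difference $u$ satisfies $\int\zeta^2\|\nabla u\|^2d\pi\le4\int u^2\|\nabla\zeta\|^2d\pi$ for every smooth cutoff $\zeta$, by integration by parts. The right side tends to zero as the cutoff expands.

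## Appendix B. Approximation and entropy of neural networks

**Lemma 5.** *Assume (AUF). For large $n$ there is $\psi\in\Phi$ with $\|\psi-\varphi^*\|_{C^2(A_R)}\lesssim H_R(R/K)^\beta$.*

*Proof.* Rounding up, we treat $K\ge3$ as an integer.

*The approximant.* The cubic B-spline

$$\chi(t)=\frac16\sum_{j=0}^4(-1)^j\binom4j\sigma(t-j)$$

is $C^2$ and piecewise cubic. It vanishes outside $(0,4)$, and its integer translates sum to $1$. So the functions

$$\chi_k(y)=\prod_{i=1}^d\chi(Ky_i-k_i),\qquad k\in I=\{-3,\dots,K-1\}^d,$$

sum to $1$ on $[0,1]^d$, and at most $4^d$ of them are nonzero at any point.

Write $\varphi^*=u\circ y$, so that $\|u\|_{C^m([0,1]^d)}\le(2R)^mH_R$. Let $T_k$ be the Taylor polynomial of $u$ of degree $m-1$ at $(k\vee0)/K$. Put

$$g=\sum_{k\in I}\chi_kT_k,\qquad\psi=g\circ y.$$

For $|\gamma|\le3\le m$, we have $|D^\gamma\chi_k|\lesssim K^{|\gamma|}$ almost everywhere. On the part of the cube where $\chi_k\neq0$, Taylor's formula gives $|D^\gamma(u-T_k)|\lesssim R^mH_RK^{|\gamma|-m}$. Apply the Leibniz rule to $u-g=\sum_k\chi_k(u-T_k)$ and return to the variable $x$:

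$$|D^\gamma(\varphi^*-\psi)|\lesssim H_R(R/K)^{m-|\gamma|}\quad\text{a.e. on }A_R,\qquad|\gamma|\le3.$$

For large $n$ we have $R\le K$. Since $m-2\ge\beta$, the claimed error bound follows. Also $\|\psi\|_{\mathcal H^3(A_R)}\le CH_R\le M$ for large $n$.

*The network.* Expand the splines and polynomials, using $\sigma(Kt)=K^3\sigma(t)$, and drop the terms that vanish on the cube. On $[0,1]^d$ this gives

$$g(y)=K^{3d+1}\sum_{k\in I}\sum_{|\gamma|<m}c_{k,\gamma}\,y^\gamma\prod_{i=1}^d\sigma(y_i-k_i/K),\tag{B.1}$$

where $|c_{k,\gamma}|\le CR^mH_R/K\le1$ for large $n$, by Lemma 4. We realise (B.1) by three rules, each of which keeps all parameters in $[-1,1]$.

1. The functions $\sigma(y_i-c)$ with $|c|\le1$, and $y_i=\frac16\bigl(\sigma(1+y_i)-\sigma(1-y_i)-2\sigma(y_i)\bigr)$ on $[0,1]$, have depth $1$ and size $O(1)$. The constant $1=\sigma(0+1)$ has size $2$ at any depth.
2. Networks of equal depth, placed side by side, give any linear combination with coefficients in $[-1,1]$. The sizes add. In particular, the constant $K$ has depth $1$ and size $2K$.
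3. Three networks of equal depth, placed side by side, can be multiplied using one more layer, because
$$z_1z_2z_3=\frac1{24}\sum_{e\in\{-1,1\}^3}e_1e_2e_3\,\sigma(e_1z_1+e_2z_2+e_3z_3).$$
To check this, pair $e$ with $-e$, use $\sigma(t)-\sigma(-t)=t^3$ and expand. A total size $S$ becomes at most $8S+8$.

Each product in the sum (B.1), and also $K^{3d+1}$, has at most $3d+m\le3^{L-2}$ factors of depth $1$. Pad with factors $1$ and apply rule 3 along a ternary tree to compute each of them at depth $L-1$. Form the sum by rule 2, then multiply it by $K^{3d+1}$ and $1$ using rule 3.

The result has depth $L$ and size $O(K^d)$. After unused neurons are deleted, its width is also $O(K^d)$. Since $p,q\gtrsim R^3K^d$, padding with zeros puts it in $\mathsf{NN}(L,p,q)$ for large $n$. ∎

**Lemma 6.** *Assume (AUF). The class $\mathcal F$ satisfies $\log\mathcal N(1/n)\lesssim q\log n$.*

*Proof.* Unmarked norms in this proof are those of $C^2([0,1]^d)$. For a $C^2$ function $z$, with $z_+=z\vee0$,

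$$\sigma(z)=z_+^3,\qquad\partial_i\sigma(z)=3z_+^2\,\partial_iz,\qquad\partial_{ij}\sigma(z)=6z_+\,\partial_iz\,\partial_jz+3z_+^2\,\partial_{ij}z.$$

Each expression is a sum of products of three factors, with coefficients totalling at most $9$. Suppose that $T\ge1$ and

$$\|z\|\le T,\qquad\|\bar z\|\le T,\qquad\|z-\bar z\|\le T\eta.\tag{B.2}$$

Then $\|\sigma(z)\|\le9T^3$ and $\|\sigma(z)-\sigma(\bar z)\|\le27T^3\eta$.

Take two networks whose corresponding parameters differ by at most $\eta$. The inputs to corresponding neurons of the first layer satisfy (B.2) with $T=d+1$. Each input to the next layer has the form $\sum_{j\le p}w_j\sigma(z_j)-v$. So (B.2) passes from one layer to the next with $T$ replaced by $37pT^3$.

Since $L$ is fixed and $\log p\lesssim\log n$, the two outputs differ by at most $n^{O(1)}\eta$ in $C^2$. By (7.2) and $2R\ge1$, the associated functions $h_\varphi$ differ by at most $n^C\eta$ uniformly.

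Take $\eta=n^{-C-1}$ and round every parameter to the nearest multiple of $\eta$. A rounded parameter vector is described by $q$ pairs (position, value), each with $n^{O(1)}$ possibilities. Choosing one member of $\Phi$ for each rounded vector that occurs gives a $1/n$-net of $\mathcal F$ with $n^{O(q)}$ elements. ∎

## Appendix C. Necessity of the two corrections

**Integer smoothness.** Let $d=2$, $U=\|x\|^2$, $\beta\in\mathbb N$ and $k=\beta+3$. With $z=x_1+ix_2$, put $u=\operatorname{Re}(z^k)\log|z|$. Then $\Delta u=2k\operatorname{Re}(z^k)/|z|^2$ is homogeneous of degree $\beta+1$ and smooth away from $0$. Hence $\Delta u$ is locally in $\mathcal H^{\beta+1}$, as is $\nabla u$.

For a smooth compactly supported $\zeta$ equal to $1$ near $0$, the function $f=\mathcal L(\zeta u)$ therefore satisfies (AUF), and $\pi(f)=0$. But $\partial_1^ku=k!\log|z|+O(1)$ is unbounded. Any two solutions of (3.1) on $A_R$ differ by a smooth function, so none belongs to $\mathcal H^{\beta+3}(A_R)$.

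**The bias.** Let $d=1$, $\beta=1/4$, $U(x)=\mu(x-x_*)^2/2$ with $x_*\ge0$, and $\mathsf P(x,\cdot)=\pi$. The functions $f_t=1-t+t\cos x$, $0<t\le1$, satisfy all the assumptions of [2] with constants independent of $t$.

**Proposition 7.** *For every large $n$ there are $t\in(0,1]$ and a minimal $\varepsilon$-net for $f=f_t$, all of whose elements satisfy*

$$|\pi(f)-\pi(h)|\ge\pi(R)/n\asymp n^{-1+\mu x_*-(\mu/2)\log n}.$$

Letting $N\to\infty$ shows that the remainder printed in [2], with constants as specified there, fails for $\mu<2$. For $\mu=2$, its exponent $C_3$ must depend on $x_*$.

*Proof.* Let $\mathcal B$ be the unit ball of $\mathcal H^3(A_R)$. Measure distances by $\|\mathbf 1_{A_R}\mathcal L\varphi\|_{L^2(\pi)}$, which is $O(\|\varphi\|_{C^2(A_R)})$. Let $e_k$ be the infimum of the radii at which $k$ balls centred in $\mathcal B$ cover $\mathcal B$.

Since $\pm\frac12\cos\in\mathcal B$, we have $e_1\ge c>0$. The Arzelà–Ascoli theorem on a fixed large interval, together with $|\mathcal L\varphi|\le1+|U'|$ outside it, gives $e_{k_0}\le c/2$. Here $c$ and $k_0$ do not depend on $n$. So $e_{k-1}-e_k\ge c/(2k_0)$ for some $2\le k\le k_0$.

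The radius $M$ is proportional to $t$, and it tends to infinity when $t=1$. We can thus choose $t$ so that

$$M(e_{k-1}+e_k)/2=\eta_0:=\sqrt{(\log k)/n}.$$

In particular $M\asymp n^{-1/2}$.

We claim that every $\varphi\in M\mathcal B$ is within $O(M/R)$ of a member of $\Phi$ whose bias is at least $\pi(R)/n$ in absolute value. Interpolate $\varphi''$ linearly on $\lceil R^4\rceil$ equal cells and integrate twice. This changes $\varphi$ by $O(M/R)$ in $C^2$ and does not increase $[\varphi'']_1$. Multiplying by a suitable $1-O(1/R)$ gives a cubic spline $s$ with $\|s\|_{\mathcal H^3(A_R)}\le M(1-1/R)$.

Both $s$ and $s+(M/R)y^3$ lie in $M\mathcal B$. They are combinations, with coefficients $O(MR^3)=o(1)$, of $1,y,y^2$ and $O(R^4)$ functions $\sigma(y-c')$ with $c'\in[0,1]$. By the rules in Lemma 5, both lie in $\Phi$. (This would hold even without rounding $H_R$ up in $p,q$, since $KM\asymp n^{1/6}$.) By (7.6), their biases differ by $3M\pi(R)/(2R^2)\ge2\pi(R)/n$. This proves the claim.

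Thus $\Phi\subset M\mathcal B$ is $o(M)$-dense in $M\mathcal B$, while $\eta_0$ is at distance of order $M$ from both $Me_k$ and $Me_{k-1}$. Hence $\mathcal N(\eta)=k$ near $\eta_0$, and (2.1) gives $\varepsilon=\eta_0$. Replacing $k$ nearly optimal centres of $M\mathcal B$ by the approximants from the claim gives the required minimal net. ∎
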